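# Full Conformal Prediction under Data Heterogeneity: Coverage Loss and Effective Resistance

Claude

*Autonomous unpublished manuscript*

## Abstract

For independent, non-identically distributed data, Plassier et al. (2023) replace the $N!$-term weights of weighted conformal prediction by one density ratio against the pooled law. Their bias bound does not depend on how the individual laws differ, but it requires a score trained on separate data. We ask whether these weights remain valid without the sample split, as the exact weights do. The answer is governed by an electrical network in which data sources are joined according to their overlap. When its resistances are small, we compute the distance between the two systems of weights to first order, with the sharp constant. For $n$ agents with $m$ points each on a $d$-dimensional grid, the worst-case coverage loss has order $\min\{1,\sqrt{g/m}\}$, where $g=n,\ \log n,\ 1$ for $d=1$, $d=2$, $d\ge3$. In a planar model we find the exact limiting miscoverage at the critical scale $m\asymp\log n$.

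## 1 Introduction

Conformal prediction (CP) turns a fitted model into prediction sets that should satisfy
$$\mathbb P\big(Y_{N+1}\notin\mathcal C_\alpha(X_{N+1})\big)\le\alpha .$$
Suppose that the observations are independent with laws $P^1,\dots,P^N$ and that the test point has law $Q$. The weights of Tibshirani et al. (2019) achieve this guarantee, but they are sums over permutations. Plassier et al. (2023) instead use *mixture weights*, proportional to
$$\lambda=\frac{\mathrm dQ}{\mathrm dP^{\rm cal}},\qquad P^{\rm cal}=\frac1N\sum_{k=1}^NP^k .$$
For split CP they bound the bias by $O(\sqrt{\log N/N})$, with a constant that sees the $P^k$ only through their average.

The exact weights also cover *full* CP, where the model is trained on the same data by an arbitrary symmetric algorithm. This matters when each source holds few points and a split is costly. To our knowledge, it has not been asked when mixture weights share this property. The question is nontrivial even for $Q=P^{\rm cal}$, where the method is ordinary unweighted full CP.

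We give three results.

- The expected distance between mixture weights and exact weights controls the worst-case coverage loss from both sides. We compute it to first order from effective resistances, without assuming a spectral gap or a component common to all sources (Section 2).
- On grids of agents we determine the order of the loss. It vanishes if and only if $m\gg n$ in dimension one, $m\gg\log n$ in dimension two, and $m\gg1$ in higher dimensions. Below the first two thresholds, full CP and the jackknife+ can have coverage tending to zero, although split CP loses at most $1/N$ (Section 3).
- In a planar model with $m\sim\gamma\log n$ and $\gamma>1/\log2$, the worst-case miscoverage tends to $\Phi\big(\Phi^{-1}(\alpha)+(\pi\gamma)^{-1/2}\big)$, where $\Phi$ is the standard normal distribution function (Section 3).

## 2 Full Conformal Prediction under Data Heterogeneity

We write $Pf=\int f\,\mathrm dP$, fix $\alpha\in(0,1)$, and assume the following throughout.

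**H1.** The points $Z_k=(X_k,Y_k)\sim P^k$, $k\in[N]$, and $Z_{N+1}\sim Q$ are independent, with non-atomic laws on a standard Borel space. Moreover $Q\ll P^{\rm cal}$, and at most $n$ of the $P^k$ are distinct.

### 2.1 Basics of Full Conformal Prediction

Unordered samples, or bags, are written $\mathcal D=\sum_{k\le N}\delta_{Z_k}$ and $\mathcal D^+=\mathcal D+\delta_{Z_{N+1}}$. A score is a measurable function $V(z,B)$ of a point and a bag, such as the residual at $z$ of a model trained on $B$. The mixture weights define
$$w=\sum_{k=1}^{N+1}p_k\delta_{Z_k},\qquad p_k=\frac{\lambda(Z_k)}{\sum_{l\le N+1}\lambda(Z_l)} .$$
The set $\mathcal C_\alpha(x)$ contains $y$ if, after setting $Z_{N+1}=(x,y)$,
$$w\{z:V(z,\mathcal D^+)\ge V(Z_{N+1},\mathcal D^+)\}>\alpha .$$
When $V$ ignores the bag, this is the set of Plassier et al. (2023). The exact method replaces $w$ by $\bar w$, the conditional law of $Z_{N+1}$ given $\mathcal D^+$. We study
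$$\alpha_{\max}=\sup_V\mathbb P\big(Y_{N+1}\notin\mathcal C_\alpha(X_{N+1})\big),\qquad \Delta=\mathbb E\,d_{\rm TV}(w,\bar w).$$

**Lemma 2.1.** *We have*
$$\min(\alpha,1-\alpha)\,\Delta-\alpha^{-1}\,\mathbb E\max_kp_k\ \le\ \alpha_{\max}-\alpha\ \le\ \Delta .$$
*If $Q=P^{\rm cal}$, the jackknife+ has miscoverage at most $2\alpha+\Delta$ for every symmetric algorithm.*

### 2.2 Coverage Loss and Effective Resistance

Let $\eta_k=\mathrm dP^k/\mathrm d(NP^{\rm cal})$. Then $\eta(z)=(\eta_k(z))_k$ is the posterior law of the source of a point $z$. The overlap matrix $A_{kl}=P^k\eta_l$ is symmetric and stochastic, and we regard its entries as conductances.

For $I\subseteq[N]$ and a finite signed measure $\mu$ of total mass zero, put
$$\mathcal E_I(h)=\sum_{l\in I}\operatorname{Var}_{P^l}h,\qquad \rho_I(\mu)=\sup_{h\text{ bounded}}\frac{(\mu h)^2}{\mathcal E_I(h)},$$
with $0/0=0$. We omit $I$ when $I=[N]$. For $a\in\mathbb R^N$ with zero sum, let $\mu_a=\sum_ka_kP^k$. If the network is connected, Lemma A.2 gives
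$$\rho(\mu_a)=a^\top(\mathrm{Id}-A)^+a-|a|^2. \tag{1}$$

For example, suppose agents $i$ and $j$ hold $N^i$ and $N^j$ points, and merge the nodes of each agent. The value of $\rho$ at the difference of their laws is then $R_{ij}-1/N^i-1/N^j$, where $R_{ij}$ is the effective resistance between them.

**Theoretical guarantees.** Set $\beta_k=Q\eta_k$ and
$$\kappa=\max_{k,l}\max\big\{\rho(P^k-P^l),\ \|\eta_k\|_\infty\big\},\qquad D=\int\sqrt{\rho(\mu_{\eta(z)-\beta})}\ Q(\mathrm dz).$$
We have $D\le\sqrt\kappa$, and $\kappa\le\max_{i,j}R_{ij}$ when there are at least two agents.

**Theorem 2.2.** *If $\kappa\le1/(24+6\log n)$, then*
$$\Big|\Delta-\frac{D}{\sqrt{2\pi}}\Big|\le18\kappa+\frac{2\,Q\lambda}{N}.$$

All $N$ laws may be distinct, and most pairs may be mutually singular. For a fixed connected family of agents in fixed proportions, with $Q\lambda<\infty$, the quantity $D$ is a constant multiple of $N^{-1/2}$ and the error is $O(1/N)$. In the personalized case, where $Q$ is the law of an agent with $N^\star$ points, $Q\lambda/N\le1/N^\star$.

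The logarithm can be avoided if every observation is well connected to the first one through its predecessors.

**Theorem 2.3.** *Suppose that, for some numbering of the observations,*
$$\vec\kappa:=\max_l\rho_{[l-1]}(P^l-P^1)<1 .$$
*Then $\Delta\le\sqrt{\vec\kappa/(1-\vec\kappa)}+P^1\lambda/N$.*

**Sketch of Proof.** Mixture weights are accurate if the bag hardly reveals which source supplied the extra point. To change the law of that point from $\mu$ to $\nu$, write $\mu-\nu=\sum_lf_lP^l$ with centred functions $f_l$. The least possible energy $\sum_lP^lf_l^2$ is $\rho(\mu-\nu)$.

An extra point from $P^l$ can be exchanged with $Z_l$ without changing the bag. The $l$-th term therefore becomes a factor $f_l(Z_l)$, with the extra point now drawn from $P^l$. Repeating the step gives an expansion in products of centred independent factors. Its linear term yields Theorem 2.2. If each step uses only earlier indices, all the products are orthogonal, which yields Theorem 2.3.

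## 3 Pooling Agents under Covariate Shift

We now take $n$ agents with $m$ points each and $Q=P^{\rm cal}$, so that $\lambda\equiv1$. Split CP then has miscoverage at most $\alpha+1/N$, whatever the agents' laws are. This is Theorem 4.1 of Bhattacharyya and Barber (2024) with groups of size one.

**Agents on a grid.** Index the agents by $u\in\{0,\dots,L-1\}^d$, so $n=L^d$, and call their laws $P_u$. We assume that neighbours overlap and that a point roughly locates its agent.

**H2.** We have $\chi^2(P_u\|P_v)\le b$ whenever $\|u-v\|_\infty=1$. There is a $\mathbb Z^d$-valued statistic $\xi$ with $\sum_{a\in\mathbb Z^d}\|a\|_1^2\max_uP_u(\xi=u+a)\le\sigma^2$.

One example is $X\sim\mathcal N(u,\mathrm{Id})$ with any common $P_{Y|X}$, where $\xi$ rounds $X$. Let $g=n$ if $d=1$, $g=\log n$ if $d=2$, and $g=1$ if $d\ge3$.

**Theorem 3.1.** *Under H2 there are $c,C,L_0>0$, depending only on $d,b,\sigma,\alpha$, such that for all $L\ge L_0$ and $m\ge1$,*
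$$c\min\{1,\sqrt{g/m}\}\le\alpha_{\max}-\alpha\le\Delta\le C\min\{1,\sqrt{g/m}\}.$$
*If $g/m\to\infty$, then $\alpha_{\max}\to1$. If in addition $|Y|\le1$ and $\xi$ depends only on $X$, there are symmetric algorithms for which the coverage of the jackknife+ tends to zero.*

At fixed $m$, adding agents can therefore destroy coverage in dimensions one and two. In higher dimensions the loss stays $O(m^{-1/2})$. The score used for the lower bound is a kernel density estimate minus its mean.

**The critical scale in the plane.** In the *domino model*, a square is divided into $L\times L$ cells. There is one agent for each pair of cells that share a side, so $n=2L(L-1)$. Its covariates are uniform on those two cells, and $P_{Y|X}$ is common to all agents.

**Theorem 3.2.** *In the domino model, let $L\to\infty$ and $m/\log n\to\gamma\in(0,\infty)$. Then*
$$\liminf\alpha_{\max}\ \ge\ \Phi\Big(\Phi^{-1}(\alpha)+\frac1{\sqrt{\pi\gamma}}\Big).$$
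*If $\gamma>1/\log2$, then $\alpha_{\max}$ converges to the right-hand side.*

For instance, with $m\sim2\log n$, nominal 90% sets have limiting worst-case coverage of about 81%.

## 4 Related Work

Barber et al. (2023) treat full CP beyond exchangeability. The algorithm-free form of their bound depends on distances between individual laws and the test law, and is vacuous on our grids. Ying et al. (2024) bound the loss of mixture weights by the distance between the shuffled sample and an i.i.d. sample. That distance does not vanish even for two fixed distinct agents. Prinster et al. (2026) use mixture weights as a computational approximation of permutation weights. Bian and Barber (2023) construct algorithms that break training-conditional coverage on i.i.d. data, whereas the failure here is marginal.

Han and Niles-Weed (2024) show that changing one component of a shuffled sample moves its law by $O(N^{-1/2})$. Their constant involves the $\chi^2$-diameter of the family and is exponential in its $\chi^2$-capacity. On a Gaussian grid, their bound requires $m$ at least exponential in $L^2$. Shvets (2026) obtains the first-order term for two laws on a fixed finite alphabet, and $\rho$ extends the Fisher constant found there. Harchaoui et al. (2020) derive chaos expansions of permutation averages for fixed marginals under a spectral gap. For two agents, (1) is the variance formula of Bennett (1976).

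The role of dimension comes from the theory of perturbed lattices. Holroyd and Soo (2013) detect a deleted point in dimensions one and two by linear statistics, and our lower bounds adapt that idea. Peres and Sly (2014) hide a deleted point in dimensions $d\ge3$ by shifting along the unpredictable paths of Benjamini et al. (1998). The path measures they need do not exist in the plane, so we use finite-energy flows instead. Appendix D borrows the distinction between spin waves and vortices from the XY model (Fröhlich and Spencer, 1981).

## 5 Conclusion

Without a sample split, the validity of mixture weights depends on how the sources are connected, and effective resistance measures the loss. Our statements concern known density ratios and worst-case scores, so a particular stable algorithm may lose much less. We have not determined whether the logarithm in Theorem 2.2 is needed, or whether equality in Theorem 3.2 persists for $\gamma\le1/\log2$.

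## References

- Barber, Candès, Ramdas, Tibshirani (2021). Predictive inference with the jackknife+. *Ann. Statist.* 49.
- Barber, Candès, Ramdas, Tibshirani (2023). Conformal prediction beyond exchangeability. *Ann. Statist.* 51.
- Benjamini, Pemantle, Peres (1998). Unpredictable paths and percolation. *Ann. Probab.* 26.
- Bennett (1976). Efficient estimation of free energy differences from Monte Carlo data. *J. Comput. Phys.* 22.
- Bhattacharyya, Barber (2024). Group-weighted conformal prediction. arXiv:2401.17452.
- Bian, Barber (2023). Training-conditional coverage for distribution-free predictive inference. *Electron. J. Stat.* 17.
- Fröhlich, Spencer (1981). The Kosterlitz–Thouless transition in two-dimensional Abelian spin systems and the Coulomb gas. *Comm. Math. Phys.* 81.
- Goldstein (2010). Bounds on the constant in the mean central limit theorem. *Ann. Probab.* 38.
- Han, Niles-Weed (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.
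- Harchaoui, Liu, Pal (2020). Asymptotics of entropy-regularized optimal transport via chaos decomposition. arXiv:2011.08963.
- Holroyd, Soo (2013). Insertion and deletion tolerance of point processes. *Electron. J. Probab.* 18.
- Peres, Sly (2014). Rigidity and tolerance for perturbed lattices. arXiv:1409.4490.
- Plassier et al. (2023). Efficient conformal prediction under data heterogeneity. arXiv:2312.15799.
- Prinster et al. (2026). Conformal policy control. arXiv:2603.02196.
- Shvets (2026). Fixed-composition shuffle asymptotics in the full-support Gaussian regime. arXiv:2602.09029.
- Tibshirani, Barber, Candès, Ramdas (2019). Conformal prediction under covariate shift. *NeurIPS*.
- Ying, Guo, Khamaru, Hung (2024). Uncertainty quantification with multiple sources. arXiv:2405.06479.

## A Proof of the general bounds

**Proof of Lemma 2.1.** Let $R$ be the set of points of $\mathcal D^+$ that would be rejected if they were the test point. It is determined by the bag and satisfies $w(R)\le\alpha$. The miscoverage is therefore $\mathbb E\bar w(R)\le\alpha+\Delta$.

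For the jackknife+, the proof of Theorem 1 in Barber et al. (2021) constructs a set of at most $2\alpha(N+1)$ "strange" points. This set is determined by the bag and contains the test point whenever coverage fails. The same argument applies to it.

For the lower bound, note that $\bar w\ll w$. The function
$$\Gamma(t)=\max\{\bar w\psi:0\le\psi\le1,\ w\psi=t\}$$
is concave, with $\Gamma(0)=0$, $\Gamma(1)=1$ and $\max_t(\Gamma(t)-t)=d_{\rm TV}(w,\bar w)$. Hence $\Gamma(\alpha)\ge\alpha+\min(\alpha,1-\alpha)\,d_{\rm TV}(w,\bar w)$.

Score the points by their rank in $\mathrm d\bar w/\mathrm dw$, breaking ties by a fixed Borel order. Then $w(R)\ge\alpha-\max_k p_k$, and
$$\bar w(R)=\Gamma(w(R))\ge\Gamma(\alpha)\,w(R)/\alpha\ge\Gamma(\alpha)-\alpha^{-1}\max_k p_k .\qquad\square$$

A *flow for $\mu$ on $I$* is a family $f_l\in L^2(P^l)$, $l\in I$, with $P^lf_l=0$ and $\sum_lf_lP^l=\mu$. Its *energy* is $\sum_lP^lf_l^2$.

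**Lemma A.1.** *Every flow for $\mu$ on $I$ has energy at least $\rho_I(\mu)$. If $\rho_I(\mu)<\infty$, some flow attains this value.*

*Proof.* The first claim is Cauchy–Schwarz. For the second, $(h-P^lh)_{l\in I}\mapsto\mu h$ is a linear functional of norm $\sqrt{\rho_I(\mu)}$ on a subspace of the direct sum of the centred $L^2(P^l)$ spaces. Its Riesz representative is the required flow. $\square$

Choose versions of the $\eta_k$ with $0\le\eta_k\le\kappa$ and $\sum_k\eta_k=1$ everywhere. For $a$ with zero sum and a bag $B$ of size $N$, define
$$h^a=\sum_l[(\mathrm{Id}-A)^+a]_l\,\eta_l,\qquad f_l^a=h^a-P^lh^a,\qquad S_a(B)=Bh^a-NP^{\rm cal}h^a .$$
These are linear in $a$, and $S_a(\mathcal D)=\sum_lf^a_l(Z_l)$.

**Lemma A.2.** *The network is connected if and only if $\kappa<\infty$. In that case:*

1. *$f^a$ is a minimal flow for $\mu_a$, and (1) holds.*
2. *If $a$ is a difference of probability vectors, then $\rho(\mu_a)\le\kappa$ and $|f_l^a|\le2\kappa$ everywhere.*
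3. *$\operatorname{Var}_{P^k}h\le\frac52\kappa\,\mathcal E(h)$ for all $k$ and $h$. Hence $\rho_I\le2\rho$ if $I$ omits at most $1/(5\kappa)$ indices.*

*Proof.* If $J$ is a proper connected component, then $h=\sum_{l\in J}\eta_l\in[0,1]$ satisfies $P^kh=\mathbf 1_{k\in J}$. So $\mathcal E(h)=0$ and $\kappa=\infty$.

If the network is connected, $v=(\mathrm{Id}-A)^+a$ solves $v-Av=a$. Thus $P^lh^a=v_l-a_l$, and
$$h^a=\sum_j(a_j+P^jh^a)\,\eta_j. \tag{2}$$
Multiplying by the measure $\sum_lP^l$ shows that $f^a$ is a flow for $\mu_a$. Its energy is $\mathcal E(h^a)=\mu_ah^a=a^\top v-|a|^2$. Testing the definition of $\rho$ with $h^a$ shows that this energy is minimal. This proves part 1, and also $\kappa<\infty$.

In part 2, $\mu_a$ is a mixture of differences $P^k-P^l$, so $\rho(\mu_a)\le\kappa$ by convexity. Then $|P^jh^a-P^lh^a|\le\sqrt{\kappa\,\mathcal E(h^a)}\le\kappa$. Also $|\sum_ja_j\eta_j|\le\kappa$, so (2) gives $|f_l^a|\le2\kappa$.

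For part 3, let $\tilde h=\sum_j\eta_jP^jh$. By Jensen's inequality,
$$P^k(h-\tilde h)^2\le\sum_jP^k[\eta_j(h-P^jh)^2]=\sum_jP^j[\eta_k(h-P^jh)^2]\le\kappa\,\mathcal E(h).$$
The oscillation of $\tilde h$ is at most $\sqrt{\kappa\mathcal E(h)}$, so its variance is at most $\kappa\mathcal E(h)/4$. Now use $\operatorname{Var}_{P^k}h\le2P^k(h-\tilde h)^2+2\operatorname{Var}_{P^k}\tilde h$. $\square$

**A reduction.** Let $\mathcal D^{k\to\nu}$ be $\mathcal D$ with $Z_k$ replaced by an independent $Z'\sim\nu$. For measurable $\psi(z,B)\in[-1,1]$, let $t(B)$ be the $\lambda$-weighted average of $\psi(\cdot,B)$ over $B$, or zero if all the weights vanish. Put $\bar\psi=\psi-t$. Then
$$2\Delta=\sup_\psi\mathbb E\,\bar\psi(Z_{N+1},\mathcal D^+). \tag{3}$$

The function $\lambda\bar\psi(\cdot,B)$ sums to zero over every bag $B$. Apply this to $B=\mathcal D+\delta_{Z'}$, take expectations, and use $\lambda P^k=N\eta_kQ$. This gives
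$$\Big|\int Q(\mathrm dz)\sum_k\eta_k(z)\,\mathbb E\,\bar\psi(z,\delta_z+\mathcal D^{k\to\nu})\Big|\le\frac{2\,\nu\lambda}{N}. \tag{4}$$

**Proof of Theorem 2.3.** Take $\nu=P^1$ in (4). By Theorem B.1(i) below, replacing $\mathcal D^{k\to\nu}$ by $\mathcal D$ costs at most $2\sqrt{\vec\kappa/(1-\vec\kappa)}$. Now use (3). $\square$

**Proof of Theorem 2.2.** Put
$$\epsilon=Q\lambda/N,\qquad\nu=\sum_k\beta_kP^k,\qquad\phi(z,B)=S_{\eta(z)-\beta}(B),\qquad f^z=f^{\eta(z)-\beta}.$$
Since $\beta_k=P^k\lambda/N$, we have $\nu\lambda=N^{-1}\sum_k(P^k\lambda)^2\le Q\lambda$. When arguments are omitted, $\phi$ is evaluated at $(Z_{N+1},\mathcal D)$, $\psi$ at $(Z_{N+1},\mathcal D^+)$, and $t$ at $\mathcal D^+$.

*Step 1: linearization.* Apply Theorem B.1(ii) to each term of (4). Since $\sum_k\eta_k(z)S_{\beta-e_k}=-\phi(z,\cdot)$, we obtain
$$\big|\mathbb E\bar\psi-\mathbb E[\psi\phi]+\mathbb E[t\phi]\big|\le24\kappa+2\epsilon. \tag{5}$$

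*Step 2: the term $\mathbb E[t\phi]$ is small.* Let $F_z(B)=t(\delta_z+B)\phi(z,B)$, so that
$$\mathbb E[t\phi]=\frac1N\sum_k\int\lambda(z)\,\mathbb EF_z(\mathcal D)\,P^k(\mathrm dz).$$
For every law $\nu'$,
$$\phi(z,\mathcal D^{k\to\nu'})=\sum_{l\ne k}f^z_l(Z_l)+f_k^z(Z'),$$
and by Lemma A.2 this has second moment at most $\kappa+4\kappa^2$. By Theorem B.1(ii), replacing $F_z(\mathcal D)$ by $F_z(\mathcal D^{k\to\nu})$ costs at most $(\sqrt\kappa+12\kappa)\sqrt{\kappa+4\kappa^2}\le4\kappa$. Dropping $f_k^z(Z')$ costs at most $2\kappa$. Renaming $z$ as $Z_k$ leaves $\mathbb E[t(\mathcal D+\delta_{Z'})\,U]$, where
$$U=\sum_{k\ne l}u_{kl},\qquad u_{kl}=N^{-1}\lambda(Z_k)f_l^{Z_k}(Z_l).$$

We have $\mathbb E[u_{kl}\mid Z_k]=0$. By linearity, $\int f_l^z\,Q(\mathrm dz)=0$, and therefore
$$\Big|\sum_{k:\,k\ne l}\mathbb E[u_{kl}\mid Z_l]\Big|=\Big|\frac1N\int\lambda(z)f_l^z(Z_l)\,P^l(\mathrm dz)\Big|\le2\kappa\beta_l .$$
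The remainders $u_{kl}-\mathbb E[u_{kl}\mid Z_l]$ are orthogonal across distinct unordered pairs. Their sum thus has variance at most $2\sum_{k\ne l}\mathbb Eu_{kl}^2\le2\kappa\epsilon$. Altogether,
$$|\mathbb E[t\phi]|\le8\kappa+\sqrt{2\kappa\epsilon}\le9\kappa+\epsilon/2. \tag{6}$$

*Step 3: the main term.* Since $\phi$ is a function of $(Z_{N+1},\mathcal D^+)$, we have $\sup_\psi\mathbb E[\psi\phi]=\mathbb E|\phi|$.

A sum of independent centred variables $\zeta_l$ with total variance $s^2$ is within Wasserstein-1 distance $s^{-2}\sum_l\mathbb E|\zeta_l|^3$ of $\mathcal N(0,s^2)$ (Goldstein, 2010). Given $Z_{N+1}=z$, the summands of $\phi$ are bounded by $2\kappa$, and $s^2=\rho(\mu_{\eta(z)-\beta})$. Hence $\big|\mathbb E|\phi|-\sqrt{2/\pi}\,D\big|\le2\kappa$.

Combining this with (3), (5) and (6) gives $|2\Delta-\sqrt{2/\pi}\,D|\le35\kappa+\frac52\epsilon$. $\square$

## B Replacing one observation

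**Theorem B.1.** *Let $F$ be a bounded measurable function of a bag, and let $k\in[N]$.*

*(i) If $\vec\kappa<1$, then*
$$|\mathbb EF(\mathcal D)-\mathbb EF(\mathcal D^{k\to P^1})|\le\|F\|_\infty\sqrt{\vec\kappa/(1-\vec\kappa)} .$$

*(ii) If $\kappa\le1/(24+6\log n)$ and $\mu=\sum_lq_lP^l$ for a probability vector $q$, then*
$$\big|\mathbb EF(\mathcal D^{k\to\mu})-\mathbb E[F(\mathcal D)(1+S_{q-e_k}(\mathcal D))]\big|\le12\kappa\,\|F\|_*,$$
*where $e_k$ is the $k$-th unit vector and $\|F\|_*=\max_l\|F(\mathcal D^{k\to P^l})\|_2$.*

*Proof.* For a square-integrable function $G$ of $(Z_l)_{l\ne k}$, write
$$\langle G\rangle_\mu=\int\mathbb E\big[G\,F(\mathcal D-\delta_{Z_k}+\delta_z)\big]\,\mu(\mathrm dz).$$
If $\mu$ is a mixture of the $P^l$, then $|\langle G\rangle_\mu|\le\|G\|_2\|F\|_*$.

Let $f$ be a flow for $\mu-\nu$ that avoids $k$ and every index on which $G$ depends. Exchanging $z\sim P^l$ with $Z_l$ changes neither the bag nor $G$. Therefore
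$$\langle G\rangle_\mu=\langle G\rangle_\nu+\sum_l\langle Gf_l(Z_l)\rangle_{P^l}. \tag{7}$$

Choose an initial flow $f^\varnothing$ for $\mu-\nu$ that avoids $k$. For each sequence $\mathbf l=(l_1,\dots,l_s)$ that arises, choose a flow $f^{\mathbf l}$ for $P^{l_s}-\nu$ that avoids $k,l_1,\dots,l_s$. Set
$$G_{\mathbf l}=\prod_{j=1}^sf^{(l_1,\dots,l_{j-1})}_{l_j}(Z_{l_j}),\qquad T_s=\sum_{|\mathbf l|=s}G_{\mathbf l}.$$
Iterating (7) gives
$$\langle1\rangle_\mu=\langle1+T_1+\dots+T_{r-1}\rangle_\nu+\sum_{|\mathbf l|=r}\langle G_{\mathbf l}\rangle_{P^{l_r}}. \tag{8}$$
If all the flows have energy at most $\theta$, then $\sum_{|\mathbf l|=s}\mathbb EG_{\mathbf l}^2\le\theta^s$ by independence. Two products $G_{\mathbf l}$ are orthogonal unless their sequences contain the same set of indices.

*Proof of (i).* Take $\mu=P^k$ and $\nu=P^1$. Use minimal flows, initially on $[k-1]$ and afterwards on $[l_s-1]$. All sequences are strictly decreasing, so the expansion terminates and distinct products are orthogonal. Thus $\|\sum_{s\ge1}T_s\|_2^2\le\vec\kappa/(1-\vec\kappa)$.

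*Proof of (ii).* Take $\nu=P^k$, $r=\lfloor1/(8\kappa)\rfloor$ and $f=f^{q-e_k}$. By Lemma A.2,
$$\big(P^k[f_kh]\big)^2\le4\kappa^2\operatorname{Var}_{P^k}h\le20\kappa^3\,\mathcal E_{[N]\setminus\{k\}}(h).$$
Hence $f_kP^k$ has a flow $f'$ that avoids $k$ and has energy at most $20\kappa^3\le\kappa^2$. Take $f^\varnothing_l=f_l+f'_l$ for $l\ne k$. Its energy is at most $(\sqrt\kappa+\kappa)^2\le2\kappa$, and
$$\|T_1-S_{q-e_k}(\mathcal D)\|_2\le3\kappa .$$
By Lemma A.2(3), all later flows in (8) can also be chosen with energy at most $2\kappa$.

A set of $s$ indices has $s!$ orderings, so Cauchy–Schwarz gives $\|T_s\|_2\le a_s:=\sqrt{s!\,(2\kappa)^s}$. For $s<r$ we have $a_{s+1}\le a_s/2$. Hence $\sum_{s=2}^{r-1}\|T_s\|_2\le2a_2$.

Split $T_r$ into at most $n$ parts according to the law $P^{l_r}$. By the same count, the squared norms of these parts sum to at most $a_r^2$. The last term of (8) is therefore bounded in absolute value by
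$$\sqrt n\,a_r\|F\|_*\le\sqrt n\,2^{2-r}a_2\|F\|_*\le a_2\|F\|_*,$$
because $r\ge2+\frac34\log n$. The total error is at most $(3a_2+3\kappa)\|F\|_*\le12\kappa\|F\|_*$. $\square$

## C Proof of Theorem 3.1

**Upper bound.** Number the observations by increasing $\|u\|_\infty$, so that $P^1=P_0$. Points of agent $0$ need no flow.

Let $\|u\|_\infty=r\ge1$. All agents in the cube $\Lambda_r=\{0,\dots,r-1\}^d$ precede $u$. Construct a random path from $u$ to $0$ in three parts:

1. Step to the coordinatewise minimum $u\wedge(r-1)$.
2. Follow a rounded segment to a uniform point $x'$ of $\Lambda_r$.
3. Follow the rounded segment from $0$ to $x'$ backwards.

The rounded segment from $x$ to $x'$ has vertices $x+\mathrm{round}(j(x'-x)/s)$ for $0\le j\le s=\|x'-x\|_\infty$. Fix a vertex $y$ at $\ell^\infty$-distance $j\ge1$ from $x$. For each $s\in[j,r]$, at most $2d(s/j+1)^{d-1}$ endpoints $x'$ give a segment through $y$. So $y$ is visited with probability $O(j^{1-d})$. The expected numbers $v(y)$ of steps into $y$ therefore satisfy
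$$\sum_yv(y)^2\le C\sum_{j=1}^Lj^{d-1}j^{2-2d}\le Cg .$$

Telescoping along the path gives
$$P_u-P_0=\sum_{y\in\Lambda_r}F_yP_y,\qquad F_y=\mathbb E\sum_{\text{steps }x\to y}\Big(\frac{\mathrm dP_x}{\mathrm dP_y}-1\Big).$$
By H2, $P_yF_y^2\le b\,v(y)^2$. Assigning $F_y/m$ to each observation of agent $y$ gives a flow of energy at most $Cbg/m$. Thus $\vec\kappa\le Cbg/m$. If this bound is at most $1/2$, apply Theorem 2.3. Otherwise use $\Delta\le1$.

**Lower bound.** Let $H:\mathbb Z^d\to[0,1]$ satisfy $H(0)=1$ and vanish for $\|a\|_\infty>r$. Let $\omega$ be its largest increment across a lattice edge, and $e(H)$ the sum of its squared increments. Define
$$h_z=H(\xi(\cdot)-\xi(z)),\qquad T(z,B)=Bh_z-NP^{\rm cal}h_z,\qquad V(z,B)=T(z,B-\delta_z).$$
Since $\|H(\cdot+a)-H\|_{\ell^2}^2\le\|a\|_1^2\,e(H)$, H2 gives, for every $z$,
$$\mathbb E\,T(z,\mathcal D)^2=\mathcal E(h_z)\le v:=m\sigma^2e(H).$$

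Independently of the data, draw $J$ uniformly from $[N]$, then $Z\sim P^J$, and an independent $Z'\sim P^{\rm cal}$. Put $T=T(Z,\mathcal D)$, $U=h_Z(Z_J)$ and $U'=h_Z(Z')$. The test score has the law of $T$. The score of a uniformly chosen one of the other $N$ points has the law of $T-U+U'$.

H2 implies $P^{\rm cal}(\xi=x)\le(1+\sigma^2)/n$ for every $x$, and so
$$\varepsilon:=\mathbb E(1-U)+\mathbb EU'\le2\sigma\omega+(2r+1)^d(1+\sigma^2)/n .$$

Let $M=1+2\sqrt v$. Let $\chi$ rise linearly from $0$ to $1$ on $[-M,M]$ and be constant on either side. The difference $\chi(T)-\chi(T-U+U')$ equals $(U-U')/(2M)$ when $|T|\le2\sqrt v$, and is always within $1/(2M)$ of that value. Since $w$ is uniform, Chebyshev's inequality gives
$$\Delta\ge\frac N{N+1}\,\mathbb E[\chi(T)-\chi(T-U+U')]\ge\frac N{N+1}\cdot\frac{3/4-\varepsilon}{2(1+2\sqrt v)}. \tag{9}$$

Fix a small $\delta>0$ and choose $H$ as follows.

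- For $d=1$: $H(a)=(1-|a|/r)_+$ with $r=\lceil\delta L\rceil$.
- For $d=2$: $H(a)=\big(1-\log(1+\|a\|_\infty)/\log(1+r)\big)_+$ with $r=\lceil\sqrt L\rceil$.
- For $d\ge3$: $H(a)=(1-\|a\|_\infty/r)_+$ with $r=\lceil1/\delta\rceil$.

In each case $e(H)\le C_\delta/g$ and $\limsup_L\varepsilon\le C\delta$. So (9) gives $\Delta\ge c\min\{1,\sqrt{g/m}\}$ for large $L$. Lemma 2.1 transfers this to $\alpha_{\max}-\alpha$, because $\max_kp_k\le1/(nm)$ is negligible in comparison.

**Total failure.** If $g/m\to\infty$, let $\delta\to0$ slowly, so that $v\to0$ and $\varepsilon\to0$. In probability, the test score tends to $0$ and a uniformly chosen other score tends to $-1$. The test point therefore outranks all but $o_{\mathbb P}(N)$ points, and is rejected with probability tending to one.

For the jackknife+, $T(z,B)$ depends on $z$ only through $x$. Use the predictor $\hat f_B(x)=3\cdot\mathbf 1\{T(x,B)>-1/2\}$. The same estimates give, in probability,
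$$T(X_J,\mathcal D-\delta_{Z_J})\to-1,\qquad T(X_{N+1},\mathcal D-\delta_{Z_J})\to0 .$$
For all but $o_{\mathbb P}(N)$ indices, the leave-one-out residual is thus at most $1$ and the leave-one-out prediction at $X_{N+1}$ is $3$. With probability tending to one, the lower endpoint of the interval is at least $2>Y_{N+1}$. $\square$

## D Proof of Theorem 3.2

View the cells as the vertices, and the agents as the oriented edges $e=(e^-,e^+)$, of the $L\times L$ grid. For a function $y$ on edges, put $\partial y=\sum_ey_e(\delta_{e^+}-\delta_{e^-})$.

Let $M_e\sim\mathrm{Bin}(m,1/2)$ count the points of agent $e$ in cell $e^+$. The test cell $\zeta$ has law $q_c=\deg(c)/(2n)$. The vector of cell counts of $\mathcal D^+$ is
$$K=m\sum_e\delta_{e^-}+\partial M+\delta_\zeta=Nq+\partial(M-m/2)+\delta_\zeta .$$

Let $G=(\partial\partial^\top)^+$ and $\theta^c=\partial^\top G\delta_c$. Then $\partial\theta^c=\delta_c-L^{-2}\mathbf 1$ and $\langle\theta^c,\theta^{c'}\rangle=G(c,c')$. Also $|\theta^c_e|\le1$, since $\theta^c$ is an acyclic flow of strength at most one.

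The Green function of the discrete torus of side $2L$ is $\frac1{2\pi}\log\frac L{1+|x|}+O(1)$. By reflection, this standard estimate gives
$$G(c,c')=\frac1{2\pi}\log\frac{L}{1+|c-c'|}+O_\delta(1) \tag{10}$$
whenever $c$ is at distance at least $\delta L$ from the boundary. The excluded cells have $q$-mass $O(\delta)$. For the others, $4G(c,c)/m\to\tau:=1/(\pi\gamma)$ uniformly.

**Lower bound.** Let $s^2=m\log L/(8\pi)$. Give each point of cell $c$ the score
$$V_c=s^{-1}[G(K-Nq)]_c=s^{-1}\big(G(c,\zeta)+\langle\theta^c,M-m/2\rangle\big).$$
Let $c',c''\sim q$ be independent of each other and of the data. By (10) and Lindeberg's theorem,
$$(V_\zeta,V_{c'},V_{c''})\Rightarrow\mathcal N\big((\sqrt\tau,0,0),\mathrm{Id}\big).$$
The last two coordinates show, by a second moment computation, that $\sum_cq_c\delta_{V_c}$ converges weakly in probability to $\mathcal N(0,1)$. So does the empirical law of the $N+1$ scores, because
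$$\mathbb E\sum_c\Big|\frac{K_c}{N+1}-q_c\Big|=O(m^{-1/2}). \tag{11}$$
The rejection probability therefore tends to $\Phi(\Phi^{-1}(\alpha)+\sqrt\tau)$.

**Upper bound.** Assume $\gamma>1/\log2$, so that $n2^{-m}\to0$.

*Step 1: fractional shifts of the binomial law.* For real $t$, define a signed measure on $\mathbb Z$ by $\pi_t(j)=2^{-m}\binom m{j-t}$, where
$$\binom mx=\frac{m!}{\Gamma(x+1)\Gamma(m-x+1)}=\frac{m!\,\sin\pi x}{\pi x(1-x)\cdots(m-x)}=\frac1{2\pi}\int_{-\pi}^\pi(1+e^{i\varphi})^me^{-ix\varphi}\,\mathrm d\varphi .$$
This function is positive on $(-1,m+1)$ and symmetric about $m/2$. For $x\le-1$ its modulus is at most $1/(\pi|x|(|x|+1))$. Hence $|\pi_t|$ gives mass at most $2^{-m}$ to the complement of $t+(-1,m+1)$. Fourier inversion gives
$$\sum_j\pi_t(j)e^{ij\varphi}=\Big(\frac{1+e^{i\varphi}}2\Big)^me^{it\varphi},\qquad|\varphi|\le\pi .$$
In particular $\pi_t$ has total mass one, and $\|\pi_t\|_1\le1+2^{1-m}$.

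Fix a cell $o$. For a real function $\theta$ on edges, let $\mathcal M_\theta$ be the image of $\bigotimes_e\pi_{\theta_e}$ under
$$y\mapsto m\sum_e\delta_{e^-}+\partial y+\delta_o .$$
If $\theta$ is the unit flow along a path from $o$ to $c$, then $\mathcal M_\theta$ equals $\mathcal L_c$, the law of $K$ given $\zeta=c$.

*Step 2: if $\partial\theta=\partial\theta'$, then $\|\mathcal M_\theta-\mathcal M_{\theta'}\|_1=O(n2^{-m})$.* The difference $\theta'-\theta$ is a real combination of at most $n$ circulations around unit squares. It suffices to show that adding $t$ times one such circulation costs $O(2^{-m})$, uniformly in $t$ and $\theta$.

The measure $\mathcal M_\theta$ is the convolution of the contribution of the square's four edges with a signed measure of norm at most $(1+2^{1-m})^n=O(1)$. The Fourier transform of the four-edge contribution is
$$\prod_e\Big(\frac{1+e^{i\varphi_e}}2\Big)^me^{i\theta_e\varphi_e},$$
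where $\varphi_e\in(-\pi,\pi]$ is the difference of the Fourier variables at $e^+$ and $e^-$, reduced modulo $2\pi$.

Adding the circulation multiplies this transform by $e^{it\sum\pm\varphi_e}$. The signed sum around the square lies in $2\pi\mathbb Z$. If it is zero, nothing changes. Otherwise $\sum_e|\varphi_e|\ge2\pi$, and concavity of $\log\cos$ gives
$$\prod_e\cos(\varphi_e/2)^m\le\cos(\pi/4)^{4m}=4^{-m}.$$
The two four-edge measures thus differ pointwise by at most $2\cdot4^{-m}$. By Step 1, each has all but $O(2^{-m})$ of its variation on $O(m^4)$ points. Their $\ell^1$ distance is therefore $O(m^44^{-m}+2^{-m})=O(2^{-m})$, as required.

Consequently $\|\mathcal L_c-\mathcal M_{\theta^c-\theta^o}\|_1\to0$ uniformly in $c$.

*Step 3: a Gaussian likelihood ratio.* Since $\gamma\log2>1$, Stirling's formula provides $\epsilon>0$ such that $|\pi_t|$ gives mass $o(1/n)$ to the complement of $[\epsilon m,(1-\epsilon)m]$, uniformly for $|t|\le2$. Restrict each $\pi_t$ to this window and normalize. Let $\Pi_*$ and $\Pi_c$ be the resulting product probability measures for the shifts $-\theta^o$ and $\theta^c-\theta^o$. The restriction changes each product measure by $o(1)$ in $\ell^1$.

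We have $\log(\mathrm d\Pi_c/\mathrm d\Pi_*)=\sum_e\ell_e+o(1)$, where
$$\ell_e=\log\frac{\pi_{\theta_e^c-\theta_e^o}(y_e)}{\pi_{-\theta^o_e}(y_e)}=\theta_e^c\Big(\log\frac{y_e}{m-y_e}+O(1/m)\Big).$$
The last equality follows from $\Gamma'(x)/\Gamma(x)=\log x+O(1/x)$.

By Stirling's formula, under $\Pi_*$ the variable $\sqrt m\log\frac{y_e}{m-y_e}$ has second moment $4+o(1)$ and bounded third absolute moment. Hence, uniformly in $e$,
$$|\ell_e|\le C,\qquad\mathbb E\ell_e^2=(4+o(1))\frac{(\theta_e^c)^2}{m},\qquad\mathbb E|\ell_e|^3\le C\frac{(\theta^c_e)^2}{m^{3/2}} .$$
Expanding $\mathbb Ee^{\ell_e}=1+o(1/n)$ gives $\mathbb E\ell_e=-\frac12\mathbb E\ell_e^2+O(\mathbb E|\ell_e|^3)+o(1/n)$. By Lyapunov's theorem, the log-likelihood ratio converges in law under $\Pi_*$ to $W\sim\mathcal N(-\tau/2,\tau)$, uniformly over the cells covered by (10).

For any $x>0$ and any test $0\le\psi\le1$, we have $\Pi_c\psi\le x\,\Pi_*\psi+1-\Pi_*\min(\mathrm d\Pi_c/\mathrm d\Pi_*,x)$. Therefore, uniformly in $\psi$ and in these cells,
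$$\Pi_c\psi\le x\,\Pi_*\psi+\mathbb E(e^W-x)_++o(1). \tag{12}$$

*Step 4: conclusion.* Fix any score. Given the counts $K$, the points in each cell are i.i.d. from that cell's law, regardless of their agents. Let $\psi_c(K)$ be the expected fraction of rejected points in cell $c$, with $\psi_c(K)=0$ if the cell is empty. The miscoverage equals $\sum_cq_c\,\mathcal L_c\psi_c$.

Every count vector satisfies $\sum_cK_c\psi_c(K)\le\alpha(N+1)$. Estimate (11) also holds for the counts generated by $\Pi_*$, so $\sum_cq_c\,\Pi_*\psi_c\le\alpha+o(1)$. Step 2 and (12) now give
$$\limsup\alpha_{\max}\le x\alpha+\mathbb E(e^W-x)_++O(\delta).$$
Let $\delta\to0$, and choose $x$ with $\mathbb P(e^W>x)=\alpha$. The right-hand side becomes
$$\mathbb E\big[e^W\mathbf 1\{e^W>x\}\big]=\Phi\big(\Phi^{-1}(\alpha)+\sqrt\tau\big).\qquad\square$$
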